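\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\title{Short Proofs of Contraction and Robustness for Primal-Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Vu, Turitsyn and Slotine showed that continuous time primal-dual (PD)
dynamics is strictly contracting in a family of skew metrics. We derive their
theorem, over its whole parameter range, from one scalar estimate. The estimate
also gives an explicit uniform rate, for which later proofs use Schur complements
or several coupled parameter conditions. When the metric may be chosen freely, a
shear of the coordinates reduces the proof to the polarization identity and gives a
rate within a factor of four of the best worst-case rate. Finally, one comparison
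argument yields the tracking bounds for imperfect observers and for layered
systems, without assuming that the errors are bounded. An example shows that the
observer bound needs a constant missing from its original statement.
\end{abstract}

\begin{IEEEkeywords}
Primal-dual dynamics, strict contraction, contraction rate, robustness, layered
optimization
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{addle} point flows go back to Arrow, Hurwicz and Uzawa \cite{AHU},
and now serve as models of distributed optimization and of frequency control in
power grids. In such systems the data drift and the measurements lag, so convergence
to a fixed optimum is not enough. Strict contraction \cite{LS} is the property that
turns these imperfections into error bounds.

\subsection{The PD algorithm and earlier proofs}

For the problem of minimizing $g(x,t)$ over $x\in\mathbb R^n$ subject to $Ex=q(t)$,
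with $E\in\mathbb R^{m\times n}$, the PD dynamics of $z=(x,\nu)$ is
\begin{equation}\label{eq:PD}
 \dot x=-\partial_xg-E^T\nu,\qquad \dot\nu=Ex-q .
\end{equation}
As in \cite{NVTS}, the data are smooth, the Hessian $H=\partial_{xx}g(x,t)$ is
positive definite, and $E$ has full row rank. We write
$\sigma^2=\lambda_{\min}(EE^T)>0$.

The main result of Nguyen, Vu, Turitsyn and Slotine \cite[Lemma~1]{NVTS} is that
\eqref{eq:PD} contracts strictly once a cross term of weight $\alpha$ is added to
the Euclidean metric. Their proof completes a square and appeals to a matrix
inequality. It expresses the rate as an eigenvalue that varies with $H$, and gives
no lower bound on it.

Uniform rates for metrics of the same form are known for particular values of
$\alpha$, assuming $\mu I\preceq H\preceq LI$. Qu and Li \cite{QL} estimate a Schur
complement term by term. Cisneros-Velarde, Jafarpour and Bullo \cite{CJB} complete
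squares and then solve coupled inequalities for the parameters. Davydov et al.\
\cite{DCGRB} and Gokhale, Davydov and Bullo \cite{GDB} improve the rate. The proof
in \cite[Appendix~A]{GDB} uses a block factorization, two Schur complements and two
further matrix inequalities to reach
\begin{equation}\label{eq:known}
 \tfrac14\min\{\sigma^2/L,\ \mu\sigma^2/\|E\|_2^2\},
\end{equation}
and longer variants refine the constant. This bound was recently extended to PID
flows \cite{CHBL}. A related weighted monotonicity estimate appears in \cite{DBGLD}.

\subsection{Contributions}

Section~\ref{sec:contr} proves the theorem of \cite{NVTS} with the same metric,
range of $\alpha$ and rate, and adds an explicit lower bound on that rate
(Theorem~\ref{th:main}). Only the derivative of the cross term is estimated, by one
use of Young's inequality. This is a weighted form of the square completed in
\cite{NVTS}, and the saving over that pointwise calculation alone is modest. The
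main saving is that the same step gives the uniform rate, with no matrix inequality
left to verify. Theorem~\ref{th:shear} gives a different proof of strict
contraction, in a metric that needs no positivity check, with a rate that is never
below \eqref{eq:known} and does not involve $\|E\|_2$.

Section~\ref{sec:app} obtains both tracking theorems of \cite{NVTS} from one lemma,
after making explicit the assumptions used in their original proofs.
Section~\ref{sec:ex} shows that the assumption in the observer theorem cannot be
dropped.

The tools are classical. Correcting an energy by a cross term is standard in
hypocoercivity \cite{DMS}, and related corrections and changes of variables are used
for damped wave systems in \cite{EKL,W}. Our shear is a backstepping transformation
\cite{KKK}. A shear by $E^T$ is part of the metric of \cite{NVTS}, and is used in
\cite{YLM} to design a preconditioned flow. The weighted maximum in
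Section~\ref{sec:app} is the usual small-gain Lyapunov function \cite{JMW}.

\section{Strict contraction of PD dynamics}\label{sec:contr}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm.
A constant invertible matrix $\Theta$ defines the metric
$\|\delta z\|=|\Theta\,\delta z|$. A system $\dot z=f(z,t)$ contracts at rate
$\beta$ at a point $(z,t)$ if all displacements, evolving by
$\delta\dot z=\partial_zf\,\delta z$, satisfy there
\begin{equation}\label{eq:def}
 \tfrac12\tfrac{d}{dt}\|\delta z\|^2\le-\beta\|\delta z\|^2 .
\end{equation}
Equivalently, the symmetric part of the generalized Jacobian
$\Theta\,\partial_zf\,\Theta^{-1}$ is at most $-\beta I$. The system is
\emph{$\beta$-contracting} if one $\beta>0$ serves at all points.

For \eqref{eq:PD}, put $\delta z=(u,v)$ and $w=E^Tv$. Then
\begin{equation}\label{eq:var}
 \dot u=-Hu-w,\qquad \dot v=Eu,
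\end{equation}
and therefore
\begin{equation}\label{eq:energy}
 \tfrac12\tfrac{d}{dt}\left(|u|^2+|v|^2\right)=-u^THu .
\end{equation}
The task is to produce dissipation in $v$ as well.

\subsection{Contraction in the skew metric}

The metric of \cite{NVTS} is
\[
 \Theta=\begin{bmatrix}I&\alpha E^T\\0&(I-\alpha^2EE^T)^{1/2}\end{bmatrix},
\]
for which
\begin{equation}\label{eq:norm}
 \|\delta z\|^2=|u|^2+|v|^2+2\alpha\,u^Tw .
\end{equation}
The statement uses the number $c=\|EH^{-1/2}\|_2^2+\|H\|_2/4$ and the matrix
\[
 Q=\begin{bmatrix}H-\alpha E^TE&\frac\alpha2HE^T\\[2pt]
 \frac\alpha2EH&\alpha EE^T\end{bmatrix}.
\]

\begin{theorem}\label{th:main}
Let $0<\alpha<1/c$ at a given point, and take any $\theta\in(0,1)$ with
$\alpha c\le\theta^2$. Then $\Theta$ is invertible, and \eqref{eq:PD} contracts
there in the metric $\Theta$ at the rate
\begin{align}
 \beta&=\lambda_{\min}(\Theta^{-T}Q\Theta^{-1})\nonumber\\
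 &\ge\tfrac12(1-\theta)\min\{\lambda_{\min}(H),\alpha\sigma^2\}>0 .\label{eq:rate}
\end{align}
In particular, if $H\succeq\mu I\succ0$ and $\alpha c\le\theta^2<1$ everywhere, the
rate $\frac12(1-\theta)\min\{\mu,\alpha\sigma^2\}$ holds uniformly.
\end{theorem}

\begin{proof}
By the inequality of arithmetic and geometric means,
$\|E\|_2\le\|EH^{-1/2}\|_2\|H\|_2^{1/2}\le c<1/\alpha$. Hence $\Theta$ is invertible
and $\|\delta z\|^2\le2(|u|^2+|v|^2)$.

The definition of $c$ gives $|Eu|^2+\frac14|Hu|^2\le c\,u^THu$. With Young's
inequality $-w^THu\le\frac1{4\theta}|Hu|^2+\theta|w|^2$ and $\theta<1$, we get from
\eqref{eq:var}
\begin{align}
 \tfrac{d}{dt}\,u^Tw&=|Eu|^2-w^THu-|w|^2\label{eq:cross}\\
 &\le\tfrac c\theta\,u^THu-(1-\theta)|w|^2 .\nonumber
\end{align}
Multiply by $\alpha$, add \eqref{eq:energy}, and use $\alpha c/\theta\le\theta$:
\[
 \tfrac12\tfrac{d}{dt}\|\delta z\|^2\le-(1-\theta)\left(u^THu+\alpha|w|^2\right).
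\]
As $|w|\ge\sigma|v|$, this is \eqref{eq:def} with the lower bound in
\eqref{eq:rate} as the rate. By \eqref{eq:energy} and \eqref{eq:cross} the left side
equals $-\delta z^TQ\,\delta z$, so the best rate is
$\lambda_{\min}(\Theta^{-T}Q\Theta^{-1})$.
\end{proof}

This contains \cite[Lemma~1]{NVTS},\footnote{We have put the off-diagonal blocks of
$Q$ in the positions their sizes require, and taken the sign of $\beta$ as in the
proof in \cite{NVTS}.} whose hypothesis is $0<\alpha<1/\max\{\|E\|_2,c\}$. The first
line of the proof shows that this maximum always equals $c$. The range cannot be
enlarged in general, since for $n=m=1$ one has $\det Q=\alpha E^2H(1-\alpha c)$.

\subsection{Contraction in a sheared metric}

If the metric is not prescribed, a substitution makes the missing dissipation appear
in the dual equation itself. Let $E^+=E^T(EE^T)^{-1}$. Then $EE^+=I$, the matrix
$E^+E$ is an orthogonal projection, and $\|E^+\|_2=1/\sigma$.

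\begin{theorem}\label{th:shear}
Suppose $0\prec\mu I\preceq H\preceq LI$ everywhere, and let
$\kappa=\min\{\mu/2,\sigma^2/L\}$. Then \eqref{eq:PD} is $(\kappa/2)$-contracting in
the metric
$\left[\begin{smallmatrix}I&\kappa E^+\\0&I\end{smallmatrix}\right]$.
\end{theorem}

\begin{proof}
Put $y=u+\kappa E^+v$ and $K=H-\kappa E^+E$, so that
$\kappa I\preceq K\preceq LI$. Equations \eqref{eq:var} become
\[
 \dot y=-Ku-E^Tv,\qquad \dot v=Ey-\kappa v .
\]
By polarization and $L\kappa^2/\sigma^2\le\kappa$,
\begin{align*}
 -2y^TKu&=(y-u)^TK(y-u)-y^TKy-u^TKu\\
 &\le\kappa|v|^2-\kappa|y|^2 .
\end{align*}
The terms containing $E$ cancel in the derivative of $|y|^2+|v|^2$, which is
therefore $-2y^TKu-2\kappa|v|^2\le-\kappa(|y|^2+|v|^2)$.
\end{proof}

No rate depending only on $\mu,L,\sigma$ can be more than four times as large, in
any constant metric. Indeed, take $n=m=1$, $E=\sigma$ and a constant $H=h$. The
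slower root of $\lambda^2+h\lambda+\sigma^2$ has decay rate at most
$\min\{h/2,2\sigma^2/h\}$. The choices $h=\mu$ and $h=L$ thus limit any such rate to
$\min\{\mu/2,2\sigma^2/L\}\le2\kappa$.

In the skew metric, by contrast, the dependence on $\|E\|_2$ is unavoidable. Taking
$u=0$ shows $\beta\le\alpha\sigma^2$, and for $H=\mu I$ every admissible $\alpha$ is
below $\mu/\|E\|_2^2$.

\section{Applications}\label{sec:app}

Let $f$ be $\beta$-contracting in a constant metric with inner product
$\langle\cdot,\cdot\rangle$. Let $z^\star(t)$ be a locally Lipschitz curve with
$f(z^\star,t)=0$. Integrating \eqref{eq:def} along the segment from $z^\star$ to $z$
gives $\langle z-z^\star,f(z,t)\rangle\le-\beta\|z-z^\star\|^2$. So, along a solution
of $\dot z=f+d$, the error $r=\|z-z^\star\|$ obeys the standard estimate
\begin{equation}\label{eq:iss}
 \dot r\le-\beta r+\|d\|+\|\dot z^\star\|
\end{equation}
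for almost every $t$. To see this, differentiate $r^2$ where $r>0$, and note that
$\dot r=0$ at any zero where $r$ is differentiable.

In both applications several such estimates are coupled in a chain. All constants
$\beta_k,a_k,b_k,\rho_k$ below are positive.

\begin{lemma}\label{le:chain}
Let $r_1,\dots,r_N\ge0$ be locally Lipschitz on $[0,\infty)$, let $r_{N+1}=0$, and
let $\omega\ge0$. Suppose that almost everywhere
\begin{gather*}
 \dot r_k\le-\beta_kr_k+a_kr_{k+1}+s_k,\\
 s_1=\omega,\qquad s_{k+1}=\rho_{k+1}(b_kr_k+a_kr_{k+1}).
\end{gather*}
Set $\tau_N=1/\beta_N$ and, for $k<N$,
\begin{equation}\label{eq:tau}
 \gamma_k=1-a_k\tau_{k+1}\rho_{k+1},\qquad
 \frac1{\tau_k}=\beta_k-\frac{1-\gamma_k}{\gamma_k}\,b_k .
\end{equation}
If all these numbers are positive, then every $r_k$ is bounded and
$\limsup_{t\to\infty}r_1\le\tau_1\omega$.
\end{lemma}

\begin{proof}
Compute $\gamma_k,\tau_k$ with each $\beta_k$ replaced by $\beta_k-\epsilon$. They
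remain positive for small $\epsilon>0$. The weights $c_1=1$,
$c_{k+1}=\tau_{k+1}\rho_{k+1}b_kc_k/\gamma_k$ for $k<N$, and $c_{N+1}=0$ satisfy
\begin{align*}
 (\beta_k-\epsilon)c_k-a_kc_{k+1}&=c_k/\tau_k &&(k\le N),\\
 \rho_{k+1}(b_kc_k+a_kc_{k+1})&=c_{k+1}/\tau_{k+1} &&(k<N).
\end{align*}
Let $M=\max_{k\le N}r_k/c_k$. For almost every $t$ we have $c_k\dot M=\dot r_k$ at a
maximizing index $k$, so the first identity gives
\[
 c_k\dot M\le-\epsilon c_kM-Mc_k/\tau_k+s_k .
\]
For $k>1$ the second identity gives $s_k\le Mc_k/\tau_k$. The same holds for $k=1$
if $M\ge\tau_1\omega$. Thus $\dot M\le-\epsilon M$ almost everywhere on
$\{M>\tau_1\omega\}$, and $\max\{M-\tau_1\omega,0\}$ decays exponentially. This
proves boundedness. Since $r_1\le M$, letting $\epsilon\to0$ finishes the proof.
\end{proof}

\subsection{Robustness to imperfect observers}

Split $z=(z_{\rm o},z_{\rm u})$, and suppose that the flow is driven by an estimate
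$\hat z=(z_{\rm o},\hat z_{\rm u})$:
\[
 \dot z=f(\hat z,t),\qquad
 \dot{\hat z}_{\rm u}=f_{\rm u}(\hat z_{\rm u},z_{\rm u}).
\]
As in \cite{NVTS}, assume $\|f(z,t)\|\le\eta\|z-z^\star\|$, and assume that
$d=f(\hat z,t)-f(z,t)$ satisfies $\|d\|\le\xi\|\hat z-z\|$. The observer satisfies
$f_{\rm u}(z_{\rm u},z_{\rm u})=0$ and is $\hat\beta$-contracting in its first
argument, for the norm $\|z_{\rm u}\|=\|(0,z_{\rm u})\|$.

Let $p>0$ be such that $\|\dot z_{\rm u}\|\le p\|\dot z\|$. The norm of the
projection $z\mapsto(0,z_{\rm u})$ is always a valid choice. It equals $1$ when the
metric does not couple $z_{\rm o}$ and $z_{\rm u}$.

\begin{corollary}\label{co:obs}
If $\beta(\hat\beta-p\xi)>p\eta\xi$, then
\begin{equation}\label{eq:obs}
 \limsup_{t\to\infty}\|z-z^\star\|\le
 \frac{\hat\beta-p\xi}{\beta(\hat\beta-p\xi)-p\eta\xi}\,\sup_t\|\dot z^\star\| .
\end{equation}
\end{corollary}

\begin{proof}
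Apply \eqref{eq:iss} to $r_1=\|z-z^\star\|$ and to $r_2=\|\hat z-z\|$. The moving
equilibrium of the observer is $z_{\rm u}$, whose speed is at most
$p(\eta r_1+\xi r_2)$. Now use Lemma~\ref{le:chain} with $N=2$,
$\omega=\sup_t\|\dot z^\star\|$ and
$(\beta_1,\beta_2,a_1,b_1,\rho_2)=(\beta,\hat\beta,\xi,\eta,p)$.
\end{proof}

The case $p=1$ is \cite[Theorem~5]{NVTS}, whose derivation uses
$\|\dot z_{\rm u}\|\le\|\dot z\|$. That derivation also assumes $\|z-z^\star\|$ to be
bounded and passes through an auxiliary unperturbed trajectory. Neither is needed
here.

\subsection{Performance of layered systems}

Let layer $k=1,\dots,N$ obey $\dot z_k=f_k+d_k$, with $d_N=0$. Here $f_k$ is
$\beta_k$-contracting in $z_k$, in a constant metric, and vanishes at $z_k^\star$.
With $r_k=\|z_k-z_k^\star\|$, assume
\begin{equation}\label{eq:layers}
 \begin{gathered}
 \|f_k\|\le\xi_kr_k,\qquad \|d_k\|\le\eta_kr_{k+1},\\
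 \|\dot z_{k+1}^\star\|\le\rho_{k+1}\|\dot z_k\| .
 \end{gathered}
\end{equation}
These are the inequalities used in the proof of \cite[Theorem~6]{NVTS}, and we
establish that theorem in this form only.\footnote{The statement in \cite{NVTS}
introduces $\eta_k,\xi_k$ in the order opposite to their use in its proof. It also
allows $z^\star_{k+1}$ to depend explicitly on $t$, in which case the last inequality
in \eqref{eq:layers} does not follow from Lipschitz continuity in $z_k$.}

\begin{corollary}
Let $\dot z_1^\star$ be bounded, and let the numbers \eqref{eq:tau} be positive for
$a_k=\eta_k$ and $b_k=\xi_k$. Then all errors are bounded, and
$\limsup_{t\to\infty}r_k\le\tau_k\sup_t\|\dot z_k^\star\|$ for every $k$.
\end{corollary}

\begin{proof}
By \eqref{eq:iss} and \eqref{eq:layers}, Lemma~\ref{le:chain} applies to the whole
chain. Hence all $r_k$, and with them all $\dot z_k^\star$, are bounded. Apply the
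lemma again to layers $k,\dots,N$ with $\omega=\sup_t\|\dot z_k^\star\|$.
\end{proof}

An observer below the last layer is one more link of the chain, as in
Corollary~\ref{co:obs}. The recursion in \cite{NVTS} is
$1/\bar\tau_k=\beta_k-\xi_k/\bar\gamma_k$ with
$\bar\gamma_k=1-\eta_k\bar\tau_{k+1}\rho_{k+1}$. Both quantities are assumed
positive, and the value for the last layer agrees with ours. If
$0<\tau_{k+1}\le\bar\tau_{k+1}$, then $\gamma_k\ge\bar\gamma_k$ and
\[
 1/\tau_k=\beta_k-\xi_k/\gamma_k+\xi_k>1/\bar\tau_k .
\]
By induction, the conditions of \cite{NVTS} imply ours, and our bounds imply theirs.

\section{A numerical example}\label{sec:ex}

The constant $p$ in \eqref{eq:obs} cannot be omitted, even for PD dynamics in the
skew metric. Take $g=x^2-tx$, $E=1$ and $q=t$, so that $z^\star=(t,-t)$ and $c=1$.
Choose the admissible value $\alpha=399/400$. Then
\[
 \|(u,v)\|^2=\tfrac{1+\alpha}2(u+v)^2+\tfrac{1-\alpha}2(u-v)^2
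\]
and $\|\dot z^\star\|^2=1/200$. The Jacobian is $-I+B$, where
$B(u,v)=(u+v)(-1,1)$. Since $(u+v)^2\le2\|(u,v)\|^2$, the induced norm of $B$ is at
most $0.1$. We may therefore take $\beta=0.9$ and $\eta=\xi=1.1$.

Now estimate $\nu$ by an observer with $\hat\beta=4$:
\[
 \dot x=-2x+t-\hat\nu,\quad \dot\nu=x-t,\quad \dot{\hat\nu}=4(\nu-\hat\nu).
\]
This system has the exact solution $x=t-1$, $\nu=\frac34-t$, $\hat\nu=1-t$. Its
error $z-z^\star=(-1,\frac34)$ is constant, with norm
$(\frac{25}{16}-\frac32\alpha)^{1/2}>0.25$. The stated hypotheses of
\cite[Theorem~5]{NVTS} hold, yet the right side of \eqref{eq:obs} with $p=1$ is
$2.9/(1.4\sqrt{200})<0.15$. The reason is that the optimum moves along a direction
that is short in the skew metric, while its dual component is not short.

\section{Concluding remarks}

Strict contraction of PD dynamics in the metric of \cite{NVTS} follows, with an
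explicit rate, from the energy identity and one estimate of the cross term. A shear
by the pseudoinverse gives a second short proof and the optimal worst-case order of
the rate. The pseudoinverse enters only the analysis, so the algorithm remains
distributed. Both proofs rely on $E$ being constant, and neither covers nonlinear or
inequality constraints.

\end{document}
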